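# A Short Proof of Two Theorems on the Choice of Technique in the RSS Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Robinson–Solow–Srinivasan model with a continuous, strictly increasing, not necessarily concave utility function. Suppose that one type of machine is best both in output per machine and in output per unit of construction labor. We prove that every initial stock admits a good, weakly maximal program which invests only in that type. If the second advantage is strict and depreciation is incomplete, we prove that every optimal program invests only in that type. These statements contain the two main theorems of Zaslavski (2023). The proofs are short and use no earlier result on the model.

**Keywords:** choice of technique; full employment; good program; Stiglitz production program; weakly maximal program

**MSC:** 49J99; 91B55

## 1. Introduction and Preliminaries

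Undiscounted optimal growth is usually studied under a concavity assumption, following Gale [1]. Khan and Mitra [2] applied this theory to the model of Robinson [3], Solow [4] and Srinivasan [5] (the RSS model), and asked when a planner should build just one type of machine. Zaslavski obtained good programs without concavity in [6]; see also [7–9]. In [10] he proved two theorems on the choice of technique in the non-concave case. Under conditions which single out a best machine, Theorem 5 of [10] provides a good, weakly maximal program building only that machine. Under stricter conditions, Theorem 6 of [10] says that an optimal program builds no other.

In [10], the essential estimate for the first theorem is imported from the proof of Theorem 5.8 of [9]. The second theorem is proved by several successive perturbations, followed by an appeal to the existence of good programs. We prove both theorems from the definitions, under a weaker hypothesis, using three observations.

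- Machines can be exchanged for the best type so that consumption stays exactly the same and no extra labor is needed (Lemma 1).
- An economy starting with no machines can match the consumption of a given program in all but a bounded number of periods (Lemma 2). This comparison does not involve the utility function, and it supplies the estimate imported in [10].
- If depreciation is incomplete, an optimal program leaves no labor idle (Lemma 3). With Lemma 1, this gives the second theorem at once, with no use of good programs.

Several ingredients come from earlier work. The separation of old and new machines in Lemma 1 is taken from Lemma 2 of [10]. Our change is to exchange machines at equal output instead of equal construction cost. Passing to a limit of finite-horizon optima is also the scheme of [9,10], and a related limit theorem appears in [8]. As we recall those texts, which we did not have at hand, the device of diverting labor from consumption to catch up with another program's stock is used in [6] and in Chapter 5 of [9]. Full employment is a familiar theme of the concave theory [2], and the perturbation in Lemma 3 resembles one of those in [10]. Finally, we write out two standard arguments: Fekete's subadditivity argument [11], and the stability of finite systems of linear inequalities (compare [12]).

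We now describe the model. Vectors in $R^n$ are ordered coordinatewise and $uv$ denotes the inner product. We write $e(i)$ for the $i$th unit vector and $e=(1,\dots,1)$. Fix vectors $a,b$ with positive coordinates and a depreciation rate $d\in(0,1]$. Put $q=1-d$, with $q^0=1$. A machine of type $i$ takes $a_i$ units of labor to build, and yields $b_i$ units of consumption when operated by one unit of labor.

A *program* is a sequence $\pi=\{x(t),y(t)\}_{t=0}^\infty$ such that, with $z(t)=x(t+1)-qx(t)$,

$$z(t)\ge0,\qquad 0\le y(t)\le x(t),\qquad az(t)+ey(t)\le1 \tag{1}$$

for all $t\ge 0$. Here $x(t)$ is the stock, $y(t)$ is the part of it in operation, $z(t)$ is investment and $by(t)$ is consumption. A program is determined by $x(0)$, $z$ and $y$, because

$$x(t)=q^{t-r}x(r)+\sum_{j=r}^{t-1}q^{t-1-j}z(j),\qquad t\ge r. \tag{2}$$

A finite program, which satisfies (1) for $t<T$, can be continued by $z=y=0$. Thus we need not distinguish between finite and infinite programs.

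Let $w:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, and put

$$W_T(\pi)=\sum_{t=0}^{T-1}w(by(t)).$$

The following values are suprema of $W_T$:

- $U(x_0,T)$, over the programs with $x(0)=x_0$;
- $U(x_0,x_1,T)$, over the programs with $x(0)=x_0$ and $x(T)\ge x_1$;
- $\widehat U(M_0,T)$, over the programs with $x(0)\le M_0e$.

Throughout, $M_0$ is any number with $M_0>\max_i(da_i)^{-1}$. We use three elementary facts.

**(F1)** If the stock at some date is increased and $z,y$ are kept from that date on, the constraints (1) still hold. This follows from (2).

**(F2)** If $x(0)\le M_0e$, then $x(t)\le M_0e$ for all $t$. Indeed, $x_i(t)\le M_0$ gives $x_i(t+1)\le qM_0+a_i^{-1}\le M_0$.

**(F3)** Every sequence of programs from $x_0$ has a subsequence converging, at each date, to a program from $x_0$. This follows by diagonalization, since the constraints are closed and (F2) applies with a large $M_0$. As $W_T$ is continuous, $U(x_0,T)$ is attained.

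Set

$$\mu=\sup_{T\ge1}U(0,T)/T .$$

Proposition 1 below shows that $\mu=\lim_{T\to\infty}\widehat U(M_0,T)/T$, so this is the constant $\mu$ of [10]. A program is *good* if $W_T(\pi)-\mu T$ is bounded below. It is *weakly maximal* if $W_T(\pi)=U(x(0),x(T),T)$ for all $T\ge1$.

## 2. The Main Results

In the rest of the paper we assume that some type $\sigma$ satisfies

$$b_\sigma\ge b_i\quad\text{and}\quad b_\sigma/a_\sigma\ge b_i/a_i,\qquad i=1,\dots,n. \tag{3}$$

The hypothesis of [10] is that $a_\sigma\ge a_i$ and $b_\sigma/a_\sigma\ge b_i/a_i$. It implies (3), since it gives $b_\sigma\ge b_ia_\sigma/a_i\ge b_i$. The converse fails for $a=(1,2)$, $b=(2,1)$.

By (3), the vector $\gamma$ with coordinates $\gamma_i=a_i-a_\sigma b_i/b_\sigma$ is non-negative. Also, every program satisfies

$$by(t)\le b_\sigma\, ey(t)\le b_\sigma. \tag{4}$$

A *Stiglitz production program* is one with $z_i(t)=0$ for all $t$ and all $i\ne\sigma$. The next two lemmas are proved in Section 3.

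**Lemma 1.** *For every program $\{x(t),y(t)\}$ there is a Stiglitz production program $\{\tilde x(t),\tilde y(t)\}$ with $\tilde x(0)=x(0)$ such that, for all $t$,*

$$b\tilde y(t)=by(t),\qquad a\tilde z(t)+e\tilde y(t)\le1-\gamma z(t). \tag{5}$$

**Lemma 2.** *Let $\delta=(1+a_\sigma)^{-1}$, and let $N\ge1$ be an integer with $q^NM_0\,ae\le\delta$. For every program with $x(0)\le M_0e$ there is a program with $\tilde x(0)=0$ such that $b\tilde y(t)\ge by(t)$ for all but at most $2N+1$ values of $t$.*

Fix such an $N$, and put $C=(2N+1)w(b_\sigma)$.

**Proposition 1.** *For all integers $T\ge0$ and all $x_0$ with $0\le x_0\le M_0e$, both $U(x_0,T)$ and $\widehat U(M_0,T)$ are within $C$ of $\mu T$.*

**Proof.** Write $v(T)=U(0,T)$ and $V(T)=\widehat U(M_0,T)$. Concatenating programs by (F1) gives $v(S+T)\ge v(S)+v(T)$. Splitting a program and using (F2) gives $V(S+T)\le V(S)+V(T)$. Therefore

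$$S\,v(T)\le v(ST)\le V(ST)\le T\,V(S),\qquad S,T\ge1.$$

So $v(T)/T\le V(S)/S$ for all $S,T\ge1$, and hence $v(T)\le\mu T\le V(T)$. By (F1), $U(x_0,T)$ also lies in $[v(T),V(T)]$. This interval has length at most $C$, by Lemma 2 and the bound $0\le w(by(t))\le w(b_\sigma)$. □

The following result contains Theorem 5 of [10], with the explicit constant $M=2C$.

**Theorem 1.** *Assume (3), and let $M_0>\max_i(da_i)^{-1}$. For every $x_0$ with $0\le x_0\le M_0e$ there is a weakly maximal Stiglitz production program with $x(0)=x_0$ such that*

$$\Big|\sum_{t=T_1}^{T_2-1}w(by(t))-\mu(T_2-T_1)\Big|\le2C\qquad\text{for all integers }0\le T_1<T_2. \tag{6}$$

*In particular, this program is good.*

**Proof.** By (F3) and Lemma 1, for each $k$ there is a Stiglitz production program $\pi^k=\{x^k(t),y^k(t)\}$ from $x_0$ with $W_k(\pi^k)=U(x_0,k)$. Along a subsequence, $\pi^k$ converges to a Stiglitz production program $\pi=\{x(t),y(t)\}$ from $x_0$. Below, $k$ runs through this subsequence.

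Each tail of $\pi^k$ maximizes utility up to time $k$ from its own initial stock, since otherwise it could be replaced by a better tail. Thus, for $k\ge T_2$,

$$\sum_{t=T_1}^{T_2-1}w(by^k(t))=U(x^k(T_1),k-T_1)-U(x^k(T_2),k-T_2).$$

By (F2) and Proposition 1, the right side is within $2C$ of $\mu(T_2-T_1)$. Letting $k\to\infty$ gives (6).

To prove weak maximality, fix $T\ge1$, a program $\pi'$ from $x_0$ with $x'(T)\ge x(T)$, and $\lambda\in(0,1)$. Consider

$$\rho^k=\pi^k+\lambda(\pi'-\pi).$$

For $t<T$, the constraints (1) are finitely many inequalities $g\ge0$ with $g$ affine. For each of them, $g(\pi^k)\ge\lambda g(\pi)$ when $k$ is large. This is trivial if $g(\pi)=0$, and follows from convergence if $g(\pi)>0$. Hence, for large $k$,

$$g(\rho^k)=g(\pi^k)-\lambda g(\pi)+\lambda g(\pi')\ge0 .$$

So $\rho^k$ is a program up to time $T$. It starts at $x_0$, and its stock at time $T$ is at least $x^k(T)$. By (F1), it can be continued with the investment and operation of $\pi^k$. Since $\pi^k$ maximizes $W_k$, we get $W_T(\rho^k)\le W_T(\pi^k)$ for large $k$. Letting $k\to\infty$ and then $\lambda\to1$ gives $W_T(\pi')\le W_T(\pi)$. □

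## 3. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Define a linear, order-preserving map by $P\xi=(b\xi/b_\sigma)\,e(\sigma)$. For $\xi\ge0$, (3) gives

$$bP\xi=b\xi,\qquad eP\xi\le e\xi,\qquad aP\xi=a\xi-\gamma\xi. \tag{7}$$

Let $u(t)=x(t)-q^tx(0)\ge0$ be the stock built since time $0$. Let $h(t)=\min\{y(t),u(t)\}$, taken coordinatewise. Then

$$0\le h(t)\le u(t),\qquad 0\le y(t)-h(t)\le q^tx(0).$$

Put

$$\tilde x(t)=q^tx(0)+Pu(t),\qquad \tilde y(t)=y(t)-h(t)+Ph(t).$$

Then $\tilde x(0)=x(0)$ and $0\le\tilde y(t)\le\tilde x(t)$. Moreover, $\tilde z(t)=Pz(t)$ is a non-negative multiple of $e(\sigma)$. Finally, (1) and (7) give (5), which includes the labor constraint because $\gamma z(t)\ge0$. □

**Proof of Lemma 2.** Let $s$ be the first date with $s\ge N$ and $ey(s)>\delta$, and put $r=s-N$. If there is no such date, put $r=s=\infty$. Starting from $\tilde x(0)=0$, define

$$\tilde z(t)=\begin{cases}\delta e(\sigma),&t<r,\\ z(s)+q^{N+1}x(r),&t=s,\\ z(t),&\text{otherwise},\end{cases}\qquad
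\tilde y(t)=\begin{cases}\delta e(\sigma),&N\le t<r,\\ y(t),&t>s,\\ 0,&\text{otherwise}.\end{cases}$$

We first check the labor constraint. For $t<r$, at most $(a_\sigma+1)\delta=1$ unit of labor is used. At $t=s$, by (F2) and the choice of $N$, the labor used is

$$az(s)+q^{N+1}ax(r)\le az(s)+\delta\le az(s)+ey(s)\le1.$$

At every other date, no more labor is used than in the given program.

Next we check that $\tilde y(t)\le\tilde x(t)$. For $N\le t<r$ we have $\tilde x(t)\ge\tilde z(t-1)=\tilde y(t)$. If $s<\infty$, then (2) gives

$$\tilde x(s+1)\ge\sum_{j=r}^{s}q^{s-j}\tilde z(j)=q^{N+1}x(r)+\sum_{j=r}^{s}q^{s-j}z(j)=x(s+1),$$

so (F1) covers all $t>s$. Thus we have defined a program.

For $N\le t<r$, the choice of $s$ and (4) give $by(t)\le b_\sigma\delta=b\tilde y(t)$. For $t>s$ the two programs consume the same amount. The remaining dates satisfy $t<N$ or $r\le t\le s$, and there are at most $2N+1$ of them. □

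## 4. Optimal Programs

As in [10], a program $\pi$ is *optimal* if

$$\limsup_{T\to\infty}\,\big(W_T(\pi)-W_T(\pi')\big)\ge0$$

for every program $\pi'$ with the same initial stock.

**Lemma 3.** *If $d<1$, then every optimal program satisfies $az(t)+ey(t)=1$ for all $t$.*

**Proof.** Suppose that $az(p)+ey(p)+\varepsilon\,ae\le1$ for some date $p$ and some $\varepsilon>0$. There is a date $s>p$ with $ey(s)<1$. Otherwise $z(t)=0$ for all $t>p$, which gives the contradiction $1=ey(t)\le ex(t)\to0$.

Since $q>0$, we can choose $\eta\in(0,1)$ with $\eta(z(s)+e)\le\varepsilon q^{s-p}e$. Keep $x(0)$, and change $z,y$ only as follows:

$$z'(p)=z(p)+\varepsilon e,\qquad z'(s)=(1-\eta)z(s),\qquad y'(s)=(1-\eta)y(s)+\eta e(\sigma).$$

The labor constraint holds at $p$ by the choice of $\varepsilon$. At $s$, the labor used is at most $(1-\eta)+\eta=1$. By (2),

$$x'(t)-x(t)=\begin{cases}0,&t\le p,\\ \varepsilon q^{t-p-1}e,&p<t\le s,\\ q^{t-s-1}\big(\varepsilon q^{s-p}e-\eta z(s)\big),&t>s.\end{cases}$$

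Hence $x'(t)\ge x(t)$ for all $t$, and $y'(s)\le y(s)+\eta e\le x'(s)$. We have therefore defined a program $\pi'$.

Its consumption differs from that of the optimal program $\pi$ only at $s$. There it is larger by $\eta(b_\sigma-by(s))$, which is positive by (4) because $ey(s)<1$. So $W_T(\pi)-W_T(\pi')$ is a negative constant for $T>s$, contrary to optimality. □

The following result contains Theorem 6 of [10]. Like that theorem, it describes optimal programs and does not assert that one exists.

**Theorem 2.** *Assume (3), $d<1$, and $b_\sigma/a_\sigma>b_i/a_i$ for all $i\ne\sigma$. Then every optimal program satisfies $z_i(t)=0$ for all $t\ge0$ and all $i\ne\sigma$.*

**Proof.** Apply Lemma 1 to an optimal program. The resulting program has the same initial stock and the same consumption, so it is also optimal. By Lemma 3 and (5),

$$1=a\tilde z(t)+e\tilde y(t)\le1-\gamma z(t).$$

Since $\gamma\ge0$, $z(t)\ge0$ and $\gamma_i>0$ for $i\ne\sigma$, it follows that $z_i(t)=0$ for $i\ne\sigma$. □

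## 5. Conclusions

We have given self-contained proofs of Theorems 5 and 6 of [10], with the condition $a_\sigma\ge a_i$ relaxed to $b_\sigma\ge b_i$ and with an explicit constant in the first theorem. Since Lemma 1 preserves the whole consumption path, it also yields Propositions 4–6 of [10]. Under (3), any optimality property that depends only on the initial stock and on consumption passes from a program to a Stiglitz production program.

## References

1. Gale, D. On optimal development in a multi-sector economy. *Rev. Econ. Stud.* **1967**, *34*, 1–18.
2. Khan, M.A.; Mitra, T. On choice of technique in the Robinson–Solow–Srinivasan model. *Int. J. Econ. Theory* **2005**, *1*, 83–110.
3. Robinson, J. *Exercises in Economic Analysis*; Macmillan: London, UK, 1960.
4. Solow, R.M. Substitution and fixed proportions in the theory of capital. *Rev. Econ. Stud.* **1962**, *29*, 207–218.
5. Srinivasan, T.N. Investment criteria and choice of techniques of production. *Yale Econ. Essays* **1962**, *1*, 58–115.
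6. Zaslavski, A.J. Good programs in the RSS model with a nonconcave utility function. *J. Ind. Manag. Optim.* **2006**, *2*, 399–423.
7. Zaslavski, A.J. Good solutions for a class of infinite horizon discrete-time optimal control problems. *Taiwanese J. Math.* **2009**, *13*, 1637–1669.
8. Zaslavski, A.J. Good locally maximal programs for the Robinson–Solow–Srinivasan (RSS) model. *Adv. Math. Econ.* **2010**, 161–176.
9. Zaslavski, A.J. *Turnpike Theory for the Robinson–Solow–Srinivasan Model*; Springer: Cham, Switzerland, 2020.
10. Zaslavski, A.J. An optimal control problem related to the RSS model. *Mathematics* **2023**, *11*, 3762.
11. Fekete, M. Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Math. Z.* **1923**, *17*, 228–249.
12. Hoffman, A.J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.
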